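# Connectivity versus Budget Violation in the Multi-Budgeted Metric Steiner Network Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-budgeted metric Steiner Network problem, a network must meet connectivity requirements and a family of budgets whose lengths obey the triangle inequality. Stamoulis states a budget violation of $f+2$ when every edge takes part in at most $f$ budgets. We show how far such a guarantee can be improved when all pairs of vertices have the same requirement $r$. The answer is governed by
$$\beta(f,r)=\frac{\log\log f}{\log(r\log\log f)}.$$
Once $\beta(f,r)$ exceeds an absolute constant, a violation of $\Omega(\beta(f,r))$ is unavoidable, both for the natural LP and, unless P = NP, for every polynomial-time algorithm. This holds at any cost, with or without parallel copies of edges.

We then prove that the bound is tight on $n$ vertices when copies are allowed and $r\ge(\log\log nf)^{C}$. In that range, every fractional solution has an integral counterpart with constant cost factor and violation $O(1+\beta(f,r))$. This upper bound is existential, so it gives a polynomial-time test for approximate feasibility but not a polynomial-time construction. In particular, with $N$ budgets and at most $N$ vertices, feasibility up to a constant violation can be tested in polynomial time if $r\ge(\log N)^{\Omega(1)}$, and is NP-hard to test if $r=(\log N)^{o(1)}$.

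## 1 Introduction

A network is often shared by many parties, each with its own notion of distance and its own budget. *How much must the budgets be exceeded, and does it help that the network has to be highly fault tolerant?* High connectivity should help, because each link then accounts for only a small part of any budget. We study the rate at which it does.

An instance consists of a complete graph $(V,E)$ on $n\ge2$ vertices, costs $w\ge0$, and $k$ budgets $(\ell_j,L_j)$ with $L_j>0$. Each length function $\ell_j:E\to\mathbb Q_{\ge0}$ satisfies the triangle inequality on all of $V$. An edge takes part in budget $j$ if $\ell_j(e)>0$. The *frequency* is the largest number of budgets in which one edge takes part.

The instance is *$r$-uniform* if every pair of vertices requires $r$ edge-disjoint paths. A *network* is then an $r$-edge-connected multigraph $H$ on $V$, and its *violation* is $\max_j\ell_j(H)/L_j$. Sums over edges count multiplicities, and $\log$ has base 2.

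We state hardness through a promise problem that ignores the cost. Its hardness applies whether or not parallel copies are permitted.

**Definition 1.** *For $\gamma\ge1$, the problem $\mathrm{Gap}(\gamma)$ is to distinguish the following cases.*

1. *Some network without parallel edges satisfies all budgets.*
2. *Every network has violation greater than $\gamma$.*

The natural relaxation minimizes $w(x)=\sum_e w_ex_e$ over $x\ge0$ subject to
$$x(\delta(S))\ge r\quad(\emptyset\ne S\subsetneq V),\qquad \ell_j(x)\le L_j\quad(1\le j\le k).\tag{LP}$$
Here $\delta(S)$ is the set of edges with exactly one end in $S$. The relaxation can be solved in polynomial time.

### 1.1 Budgeted generalizations of the Steiner Network problem

Without budgets, Jain [8] gave a 2-approximation. Krysta [11] treated one budget. For $k$ arbitrary length functions, Laddha, Singh and Vempala [12] obtained a factor $k$ and a matching integrality gap.

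Better factors are known for uniform requirements. Chekuri, Vondrák and Zenklusen [4] obtain $O(\log k/\log\log k)$ for spanning trees, and Taziki and Vakilian [20] obtain $O(\log r\log k)$ for $r\ge2$. Nearly logarithmic hardness holds in both settings unless NP has quasi-polynomial algorithms [10, 20]. Those reductions do not produce metric lengths.

Stamoulis [19] combined the triangle inequality with the frequency $f$ and stated an $(f+2,f+2)$ bi-criteria guarantee. He argues that an improvement is unlikely because the case $f=0$ is Jain's problem. That argument leaves open how the violation must grow with $f$. We do not use the theorems of [19].

Under the triangle inequality, independent rounding gives violation $O(1+\log(nf)/r)$ when copies are allowed (Lemma 6). This suggests that logarithmic connectivity is needed for constant violation. We show that any fixed power of the logarithm is enough, and that nothing smaller is.

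### 1.2 Our Contribution

Throughout, $f\ge16$ and $\beta(f,r)$ is as in the abstract.

**Theorem 1.** *There is an absolute constant $c>0$ with the following properties.*

*(a) If $c\beta(f,r)>1$, there is an $r$-uniform instance with at most $f$ budgets and at most $\log f$ vertices for which (LP) has a solution in $[0,1]^E$, but every network has violation greater than $c\beta(f,r)$.*

*(b) For all fixed $f,r$ with $c\beta(f,r)>1$, the problem $\mathrm{Gap}(c\beta(f,r))$ is NP-hard on $r$-uniform instances of frequency at most $f$.*

*(c) Let $r=r(N)$ be computable in polynomial time, with $c\beta(N,r)>1$ for all large $N$. Then $\mathrm{Gap}(c\beta(N,r))$ is NP-hard on $r$-uniform instances with $N$ budgets and at most $N$ vertices.*

Uniform instances are special Steiner Network instances, so these bounds apply to the problem of [19]. The next theorem shows that they have the right order for uniform instances with copies, except possibly for very small $r$.

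**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $x$ be a solution of (LP) for an $r$-uniform instance of frequency at most $f$, where $r\ge(\log\log nf)^C$. Then there exists a network, possibly with parallel edges, of cost at most $Cw(x)$ and violation at most $C(1+\beta(f,r))$.*

For example, take $N$ vertices, $N$ budgets and $r=\log^{\delta}N$, where $0<\delta<1$ is fixed and $N$ is large. The bound from independent rounding is $O(\log^{1-\delta}N)$. The worst integrality gap is in fact $\Theta(1/\delta)$.

The lower bound hides many disjoint spanning trees in a graph of high girth. Any small set of pairs can then be stretched without affecting the average tree much. The upper bound describes each relevant set of edges by a short run of the perceptron algorithm. These descriptions split into local pieces, which allows the Lovász Local Lemma to replace a union bound over all budgets.

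Several ingredients are borrowed.

- Truncated metrics indexed by edge sets of a high-girth graph appear in Matoušek [13].
- Budgets that punish inconsistent labels follow Kasperski and Zieliński [10], with a soundness argument in the style of Feige [5].
- Theorem 2 uses the main structural theorem of Anari and Oveis Gharan [1].
- The idea of stacking one vector representation for cuts and another for connectivity is taken from [17].
- The perceptron bound is Novikoff's [16]. Earlier uses of the Local Lemma for splitting graphs include [3, 6].

**Remark.** We require the triangle inequality for the lengths actually charged to a budget, zeros included. If a budget could charge a metric on an arbitrary colour class only, no function of $f$ would bound the integrality gap of Steiner Network. To see this, take unit lengths and $K$ internally disjoint $s$–$t$ paths of $K$ edges each. Make each path a class with bound 1, and put all other edges in a class with bound $1/K$. Then $f=1$, and value $1/K$ on the paths fractionally connects $s$ to $t$. Every integral $s$–$t$ path has violation at least $K$.

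### 1.3 Applications

**The connectivity needed for constant violation.** The two theorems locate the point at which approximate feasibility becomes tractable.

**Corollary 1.** *Consider $r$-uniform instances with $N$ budgets and at most $N$ vertices, where $r=r(N)$ is computable in polynomial time and $N$ is large.*

1. *If $r\ge(\log\log N^2)^C$, then $\mathrm{Gap}(C(1+\beta(N,r)))$ is in P. In particular, if $r\ge\log^\delta N$ for a fixed $\delta\in(0,1]$, then $\mathrm{Gap}(O(1/\delta))$ is in P.*
2. *If $r=(\log N)^{o(1)}$, then $\mathrm{Gap}(\gamma)$ is NP-hard for every constant $\gamma\ge 1$.*

**Budgets with geometric structure.** A length function $\ell$ has *$\ell_1$-distortion* at most $K$ if $\sigma\le\ell\le K\sigma$ for some nonnegative combination $\sigma$ of cut metrics. Our construction is also tight for this parameter.

**Corollary 2.** *Fix integers $r\ge1$ and $K\ge7$, and consider $r$-uniform instances whose lengths have $\ell_1$-distortion at most $K$. Then $\mathrm{Gap}(K/7)$ is NP-hard. Whenever (LP) is feasible, a network with violation $O(K)$, possibly with parallel edges, can be found in polynomial time.*

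Both corollaries are proved at the end of Section 3.

## 2 Construction of Hard Instances

Fix integers $r\ge1$ and $g\ge2$. We build instances that force violation $\Omega(g)$.

We use the theorem of Nash-Williams and Tutte [15, 21]: a multigraph has $\Delta$ edge-disjoint spanning trees if every partition into $i$ parts is crossed by at least $\Delta(i-1)$ edges. In particular, a $2\Delta$-edge-connected multigraph has $\Delta$ such trees.

**Lemma 1.** *For every integer $\Delta\ge2$ there is a graph of girth greater than $2g$, with between 2 and $2(4\Delta)^{2g}$ vertices, that is the union of $\Delta$ edge-disjoint spanning trees.*

*Proof.* Put $d=4\Delta$. On $n_0=2d^{2g}$ vertices, take an edge-maximal graph with maximum degree at most $d$ and girth greater than $2g$. Any two vertices of degree below $d$ are at distance less than $2g$, since otherwise we could join them. So there are at most $d^{2g}$ such vertices, and the graph has at least $dn_0/4=\Delta n_0$ edges.

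Take a minimal set $U$ with $|U|\ge2$ that spans at least $\Delta(|U|-1)$ edges. Every nonempty proper subset $S$ of $U$ spans at most $\Delta(|S|-1)$ edges. Hence every partition of $U$ into $i$ parts is crossed by at least $\Delta(i-1)$ edges. Keep $\Delta$ edge-disjoint spanning trees of $U$. ∎

**Definition 2.** *Let $\Gamma=(U,E_\Gamma)$ be a connected graph of girth greater than $2g$, and put $t=|U|-1$. For $M\subseteq E_\Gamma$, give length $g$ to the edges of $M$ and length 1 to the other edges. Let $d_M(y,z)$ be the minimum of $g$ and the resulting distance between $y$ and $z$.*

Each $d_M$ is a metric. Every spanning tree $T$ of $\Gamma$ satisfies
$$d_M(T)\le\min\{gt,\ t+g|T\cap M|\}.\tag{1}$$

**Lemma 2.** *For any list of at most $rt$ pairs of distinct vertices of $\Gamma$, there is a set $M$ with $|M|\le rt$ such that $d_M=g$ on every listed pair.*

*Proof.* By the girth condition, a pair is joined by at most one path with fewer than $g$ edges. If there is such a path, put one of its edges in $M$. ∎

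These lemmas already give the integrality gap.

**Proposition 1.** *There is an $r$-uniform instance with $n\le2(4rg)^{2g}$ vertices and at most $2^{n^2}$ budgets for which (LP) has a solution in $[0,1]^E$, while every network has violation at least $g/4$.*

*Proof.* Take $\Gamma$ from Lemma 1 with $\Delta=rg$, and let $V=U$. Impose the budget $(d_M,2rt)$ for every $M$ with $|M|\le rt$.

Set $x=1/g$ on $E_\Gamma$ and $x=0$ elsewhere. Every cut has value at least $\Delta/g=r$, and $d_M(x)\le(\Delta t+g|M|)/g\le2rt$.

A network has at least $\lceil rt/2\rceil$ edges. Apply Lemma 2 to that many of them. The resulting budget has load at least $grt/2$. ∎

### Label Cover

A Label Cover instance consists of a bipartite graph with sides $A$ and $B$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for every edge. Labels $a_u\in\Sigma$ and $b_v\in\Sigma'$ satisfy $e=uv$ if $\pi_e(a_u)=b_v$. We use the following known result.

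*For $0<\eta\le1/2$, a 3SAT formula of size $\nu$ can be reduced to Label Cover with $\log|\Sigma|\le\eta^{-O(1)}$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most an $\eta$ fraction can. One may require either of the following.*

- **(LC1)** *All degrees are at most $\eta^{-O(1)}$, and the time is polynomial for fixed $\eta$* [5, 18].
- **(LC2)** *The graph has size $(\nu/\eta)^{O(1)}$, and the time is polynomial in $\nu$, $1/\eta$ and $|\Sigma|$* [14].

We take $\eta=1/(8r^2g^4)$.

For a vertex $v\in B$ of degree $d\ge1$, number its edges $0,\dots,d-1$ and choose a prime $P$ between $\max(g,d)$ and $2\max(g,d)$. Every $(\alpha,\alpha')\in\mathbb F_P^2$ defines a *test* $(e_1,\dots,e_g)$ at $v$, in which $e_i$ has number $((\alpha+i\alpha')\bmod P)\bmod d$. In a uniformly random test at $v$, the entries are pairwise independent, and each takes any given value with probability at most $2/d$.

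**Lemma 3.** *Suppose the formula is unsatisfiable, and every $u\in A$ has a list $\mathcal A_u$ of at most $2rg$ labels. Then some test, with edges $e_i=u_iv$, has pairwise disjoint projected lists $\pi_{e_i}(\mathcal A_{u_i})$.*

*Proof.* Let $p_v$ be the probability that two independent uniform edges at $v$ have intersecting projected lists. Label each $u$ uniformly from its list. Independently, label each $v$ uniformly from the projected list of a uniform incident edge. Use an arbitrary label when a list is empty.

The expected fraction of satisfied edges at $v$ is at least $p_v/(2rg)^2$. So some $v$ has $p_v\le\eta(2rg)^2=1/(2g^2)$. A random test at this $v$ contains an intersecting pair with probability at most $4\binom g2p_v<1$. ∎

Next we represent labels by spanning trees.

**Lemma 4.** *There are a graph $\Gamma=(U,E_\Gamma)$ of girth greater than $2g$ and size $(rg)^{O(g)}$, and spanning trees $T_a$ for $a\in\Sigma$, with the following property. Put $t=|U|-1$ and*
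$$\mathcal A(M)=\{a\in\Sigma:\ |T_a\cap M|>t/g\}.$$
*If $|M|\le rt$, then $|\mathcal A(M)|<2rg$.*

*Proof.* Let $\kappa=\max(1,\lceil\log|\Sigma|\rceil)$, and choose a prime $\Delta$ between $2rg^2\kappa$ and $4rg^2\kappa$. Then $\Delta=(rg)^{O(1)}$. Form $\Gamma$ by gluing $\Delta$ copies of the graph of Lemma 1 at one vertex. Index the copies, and the trees within each copy, by $\mathbb F_\Delta$.

Assign to the labels distinct polynomials $Q_a$ over $\mathbb F_\Delta$ of degree less than $\kappa$. Let $T_a$ use tree $Q_a(\xi)$ in copy $\xi$. Two distinct labels share at most $\kappa t/\Delta\le t/(2rg^2)$ edges. If $\mathcal A(M)$ contained $2rg$ labels, inclusion–exclusion would give
$$|M|>2rg\cdot\frac tg-\binom{2rg}{2}\frac{t}{2rg^2}\ge rt.\qquad∎$$

### The reduction

Fix a vertex $o\in U$. Take a copy $\Gamma_u$ of $\Gamma$ for every $u\in A$, and identify all copies of $o$. Replace every vertex of the resulting graph by a *fibre* of $r$ vertices. This gives $V$.

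Let $\rho_u:V\to U$ send the fibre of each vertex of $\Gamma_u$ to the corresponding vertex of $U$, and send everything else to $o$.

Consider a test with edges $e_i=u_iv$, and sets $M_1,\dots,M_g\subseteq E_\Gamma$ for which the sets $\pi_{e_i}(\mathcal A(M_i))$ are pairwise disjoint. For every such choice, impose the budget
$$\ell(y,z)=\sum_{i=1}^g d_{M_i}\big(\rho_{u_i}(y),\rho_{u_i}(z)\big),\qquad L=3grt.\tag{2}$$
Each summand satisfies the triangle inequality on $V$, so $\ell$ does too. All costs are 1.

**Proposition 2.** *If the formula is satisfiable, some network without parallel edges meets all budgets. Otherwise every network has violation at least $g/6$.*

*Proof.* Suppose the labels $a_u,b_v$ satisfy all edges. The trees $T_{a_u}\subseteq\Gamma_u$ together form a tree on the fibres. Put a clique on each fibre, and a perfect matching between any two fibres that are adjacent in this tree. Call the result $H$.

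A cut that splits no fibre contains a whole matching. A cut that splits a fibre contains at least $r-1$ of its clique edges. It also contains an edge inside a neighbouring fibre or in the matching to that fibre. So $H$ is $r$-edge-connected.

For a budget (2) we have $\ell(H)=r\sum_i d_{M_i}(T_{a_{u_i}})$. All the labels $a_{u_i}$ project to $b_v$, so at most one index $i$ has $a_{u_i}\in\mathcal A(M_i)$. By (1), that index contributes at most $gt$ to the sum, and every other index contributes at most $2t$. Hence $\ell(H)\le3grt$.

Now suppose the formula is unsatisfiable, and let $H$ be any network. Fix $u\in A$. Each of the $t$ fibres of $\Gamma_u-o$ is left by at least $r$ edges. So at least $\lceil rt/2\rceil$ edges of $H$ have ends with distinct images under $\rho_u$. Lemma 2 gives a set $M_u$ with $|M_u|\le rt$ and
$$\sum_{yz\in H}d_{M_u}(\rho_u(y),\rho_u(z))\ge grt/2.$$
By Lemmas 3 and 4, some test has pairwise disjoint sets $\pi_{e_i}(\mathcal A(M_{u_i}))$. The corresponding budget is present in the instance, and its load is at least $g^2rt/2=(g/6)L$. ∎

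*Proof of Theorem 1.* Choose $C_1$ so that $Z=(rg)^{C_1g}$ bounds every quantity of the form $(rg)^{O(g)}$ in this section. Set $c=1/(24C_1)$ and $g=\lfloor\beta(f,r)/(2C_1)\rfloor$.

If $c\beta(f,r)>1$, then $g\ge12$ and $g/6>c\beta(f,r)$. Since $g\le\log\log f$, we also have $Z\le\sqrt{\log f}$. Part (a) now follows from Proposition 1.

For (b), use (LC1). Each $u\in A$ occurs in $(rg)^{O(1)}$ tests, and each test gives at most $2^{g|E_\Gamma|}$ budgets. An edge has positive length in (2) only if one of its ends lies in a fibre of some $\Gamma_{u_i}-o$. The frequency is therefore at most $2^Z\le f$. For fixed $f$ and $r$ the reduction takes polynomial time, and Proposition 2 applies.

For (c), use (LC2) with $f=N=\nu^{C_2}$ and $r=r(N)$. For large $\nu$ we have $|\Sigma|\le2^Z\le\nu$, and $\Gamma$ can be found by exhaustive search in time $2^{O(Z)}$. The numbers of vertices and budgets are at most $\nu^{O(1)}$, with an exponent independent of $C_2$. Choose $C_2$ larger than this exponent, and repeat budgets until there are exactly $N$. ∎

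## 3 A Matching Rounding Theorem

The rounding is summarized in Procedure 1. We do not claim that Steps 2 and 4 take polynomial time.

> **Procedure 1: rounding a solution $x$ of (LP)**
>
> 1. Round $2(R/r)x$ independently to an $R$-edge-connected multigraph $G$, where $R$ is about $\max(r,\log nf)$. If $R=O(r)$, return $G$.
> 2. Choose a union $F\subseteq G$ of $\Theta(R)$ disjoint spanning trees whose edges have small resistance in the sense of [1].
> 3. Represent every edge of $F$ by a short vector.
> 4. Draw two independent samples of $F$ at rate $\Theta(r/R)$, each conditioned on avoiding a family of local bad events. Return their union.

If $X$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, the Chernoff bounds give, for $z\ge0$,
$$\Pr[X\ge2\mu+z]\le2^{-z},\qquad\Pr[X\le\mu/2-z]\le2^{-z},\qquad\Pr[X\le\mu/2]\le e^{-\mu/8}.\tag{3}$$

For $e=uv$, write $\chi_e=\mathbf 1_u-\mathbf 1_v$. We use three published results.

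- **Cut counting** [9]. For an integer $\alpha\ge1$, a connected weighted graph on $n$ vertices has at most $n^{2\alpha}$ cuts of value at most $\alpha$ times the minimum.
- **Embedding** [13]. For an integer $s\ge2$, an $m$-point metric $d$ has $O(sm^{1/s}\log m)$ real 1-Lipschitz functions $\phi_i$ such that $\max_i|\phi_i(u)-\phi_i(v)|\ge d(u,v)/(2s-1)$ for all $u,v$.
- **Resistance reduction** [1]. Let $G$ be an $R$-edge-connected multigraph with $R\ge7\log n$. There are an $\Omega(R)$-edge-connected spanning subgraph $F$ and a positive definite matrix $D$ with two properties. First, $\mathbf 1_S^TD\mathbf 1_S\le|\delta_G(S)|$ for all $\emptyset\ne S\subsetneq V$. Second, $\chi_e^TD^{-1}\chi_e\le(\log R)^{O(1)}/R$ for all $e\in F$.

The main tool is the following sampling lemma. Its error terms depend neither on $|F|$ nor on the dimension of the vectors.

**Lemma 5.** *Let $q\ge2$ be an integer, let $f\le2^q$, and let $\varepsilon,p\in[1/q,1]$. Let $(v_e)_{e\in F}$ be vectors with $\|v_e\|^2\le\varepsilon$ and $\sum_ev_ev_e^T\preceq I$. Let $a_1,\dots,a_k:F\to\mathbb R_{\ge0}$ be such that every $e$ lies in at most $f$ of their supports. There is a random set $H\subseteq F$ with the following properties, of which (i) and (ii) hold for every outcome.*

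*(i) Let $y_1,y_2,\dots$ be any finite family of vectors with $\mathcal E=\sum_i\|y_i\|^2\le q$, and put $\psi(e)=\max_i|\langle v_e,y_i\rangle|$. Then there is a set $Y$ with $\{\psi\ge2\}\subseteq Y\subseteq\{\psi>1\}$ and*
$$\tfrac12p|Y|-O(\varepsilon\mathcal E\log q)\ \le\ |H\cap Y|\ \le\ 2p|Y|+O(\varepsilon\mathcal E\log q).$$

*(ii) For every $j$, we have $a_j(H)\le3p\,a_j(F)+O(\log(fq))\max_ea_j(e)$.*

*(iii) For all $e\in F$ and $X\subseteq F$, we have $\Pr[e\in H]\le2p$ and $\Pr[\,|H\cap X|\le p|X|/2\,]\le e^{-p|X|/16}$.*

*Proof.* Define
$$N(e)=\{e'\in F:\ |\langle v_e,v_{e'}\rangle|\ge\varepsilon/(16q)\}.$$
This relation is symmetric. Since $\sum_{e'}\langle v_e,v_{e'}\rangle^2\le\varepsilon$, we have $|N(e)|\le256q^2/\varepsilon\le\Delta$, where $\Delta=256q^3$.

A *record* of length $J\le16q$ is a sequence of triples $(e_t,\sigma_t,i_t)\in F\times\{\pm1\}\times\{1,\dots,16q\}$. It *describes* the set of all $e\in F$ for which
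$$\max_i\ \Big|\sum_{t:\ i_t=i,\ e\in N(e_t)}\frac{\sigma_t\langle v_e,v_{e_t}\rangle}{4\varepsilon}\Big|>\frac32.\tag{4}$$
This set is contained in $\bigcup_tN(e_t)$, so it has at most $J\Delta$ elements.

Join positions $t$ and $t'$ if $N(e_t)\cap N(e_{t'})\ne\emptyset$. Call the record *connected* if the resulting graph is connected. The set described by any record is the disjoint union of the sets described by its components.

**Claim 1.** *For every family as in (i), some record of length at most $16\varepsilon\mathcal E$ describes a set $Y$ with $\{\psi\ge2\}\subseteq Y\subseteq\{\psi>1\}$.*

*Proof of Claim.* For each $i$, start with $y'_i=0$. While some $e$ has $|\langle v_e,y_i-y_i'\rangle|>1/4$, let $\sigma$ be the sign of this inner product, add $\sigma v_e/(4\varepsilon)$ to $y'_i$, and record $(e,\sigma,i)$.

Each step lowers $\|y_i-y'_i\|^2$ by at least $1/(8\varepsilon)-1/(16\varepsilon)=1/(16\varepsilon)$. So there are at most $16\varepsilon\mathcal E\le16q$ steps in total. Renumber the indices that occur so that they are at most $16q$.

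The sum in (4) differs from $\langle v_e,y'_i\rangle$ by at most $16q$ omitted terms, each of absolute value less than $1/(64q)$. It therefore differs from $\langle v_e,y_i\rangle$ by less than $1/2$. The two inclusions follow. ∎

Let $\mathcal Y_J$ be the family of sets described by connected records of length $J$, and put $B=512q^2\Delta^2$.

**Claim 2.** *Every $e$ belongs to at most $B^J$ members of $\mathcal Y_J$.*

*Proof of Claim.* Take a connected record whose set contains $e$. Reorder it so that $e_1\in N(e)$ and every later position is joined to an earlier one. There are at most $\Delta$ choices for $e_1$, and at most $16q\Delta^2$ for each later $e_t$. Each pair $(\sigma_t,i_t)$ has $32q$ choices. ∎

Put $z=\log(32\Delta B)=O(\log q)$ and $z'=\log(8f\Delta)$. For every $j$, sort the support of $a_j$ by decreasing value. Cut it into consecutive *blocks* of size $b'=\lceil z'/p\rceil$, the last one possibly smaller. Since $z'\le10q$, we have $b'\le\Delta$.

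Include every element of $F$ in $H$ independently with probability $p$. There are two kinds of bad events.

- For $Y\in\mathcal Y_J$, the number $|H\cap Y|$ lies outside $[\,p|Y|/2-zJ,\ 2p|Y|+zJ\,]$. Give this event weight $\mu=(8\Delta B)^{-J}$. By (3), its probability is at most $2^{1-zJ}\le2^{-J}\mu$.
- A block contains more than $3pb'$ elements of $H$. Give this event weight $\mu=1/(4f\Delta)$. By (3), its probability is at most $2^{-z'}=\mu/2$.

By Claim 2, the bad events that involve a given element have total weight at most
$$\sum_{J\ge1}(8\Delta)^{-J}+\frac1{4\Delta}\le\frac1{2\Delta}.$$
So the product of $1-\mu$ over all bad events that involve an element of a set $X$ is at least $(1-1/(2\Delta))^{|X|}$. This is at least $2^{-J}$ when $|X|\le J\Delta$. The condition of the asymmetric Local Lemma therefore holds, and we condition on no bad event occurring.

Property (i) follows from Claim 1 by summing over the components of the record.

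For (ii), the largest value in each block after the first is at most the average value in the preceding block. Hence $a_j(H)\le3pb'(\max a_j+a_j(F)/b')$, and $pb'\le z'+1$.

For (iii), we use the standard bound on the conditional distribution in the Local Lemma [7]. Conditioning increases the probability of an event determined by $X$ by at most the reciprocal of the product above. That factor is at most $e^{|X|/\Delta}\le e^{p|X|/16}$. Both assertions now follow, the second from (3). ∎

The next lemma carries out Step 1. Let $C_0$ be a sufficiently large constant.

**Lemma 6.** *Let $x$ solve (LP) for an instance of frequency at most $f$, and let $R=\max(r,\lceil C_0\log nf\rceil)$. There is an $R$-edge-connected multigraph $G$ with $w(G)\le4(R/r)w(x)$ and $\ell_j(G)\le5(R/r)L_j$ for all $j$.*

*Proof.* Put $y=(R/r)x$. Round each $2y_e$ up or down independently, preserving its mean. By cut counting and (3), some cut receives fewer than $R$ edges with probability at most $\sum_{i\ge1}n^{4i}e^{-iR/4}<1/4$.

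Every ball around $u$ of radius less than $\ell_j(u,v)$ defines a cut of $y$-value at least $R$. Integrating over the radius gives $\ell_j(u,v)\le\ell_j(y)/R$. By (3), $\ell_j(G)>5\ell_j(y)$ then has probability at most $2^{-R}$. At most $fn^2$ length functions are nonzero, and $fn^22^{-R}<1/4$.

Finally, $w(G)\le4w(y)$ with probability at least $1/2$. ∎

*Proof of Theorem 2.* Take $G$ and $R$ from Lemma 6, and apply resistance reduction. By the theorem of Nash-Williams and Tutte, we may shrink $F$ to a union of $b$ edge-disjoint spanning trees, where $b=\Theta(R)$ and $b\le R$.

Put $p=16r/b$. If $p>1$, then $R=O(r)$ and $G$ itself proves the theorem. So assume $p\le1$. Then $R=\lceil C_0\log nf\rceil$, and $r/R\le p=O(r/R)$.

**The vectors.** Add the Laplacian of $G$ to $D$. The bound on $\chi_e^TD^{-1}\chi_e$ remains valid, and now
$$\sum_{e\in F}\chi_e\chi_e^T\preceq D,\qquad \mathbf 1_S^TD\mathbf 1_S\le2|\delta_G(S)|\quad(\emptyset\ne S\subsetneq V).$$

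Next choose weights $\omega_e>0$ on $F$ whose Laplacian $\mathcal L$ satisfies $\omega_e\chi_e^T\mathcal L^+\chi_e\le2/b$ for all $e$. These are the maximum-entropy weights of [2]. To see that they exist, consider
$$\theta\mapsto\ln\sum_Te^{\theta(T)}-\theta(F)/b,$$
where $T$ ranges over the spanning trees of $F$. This function is smooth and nonnegative, so its gradient takes arbitrarily small values. By Kirchhoff's formula, its partial derivatives at $\omega=e^\theta$ are $\omega_e\chi_e^T\mathcal L^+\chi_e-1/b$.

Define
$$u_e=\sqrt{\omega_e}\,(\mathcal L^+)^{1/2}\chi_e,\qquad v_e=2^{-1/2}\big(D^{-1/2}\chi_e\oplus u_e\big).$$
Then $\sum_ev_ev_e^T\preceq I$, and $\|v_e\|^2\le\varepsilon$ for some $\varepsilon=(\log R)^{O(1)}/R$ in $[1/R,1]$. If $C$ is large enough, the assumption on $r$ gives
$$\varepsilon\sqrt r\,\log^5R\le p.\tag{5}$$

Set
$$q=R^3,\qquad m=\lceil\log(fq)\rceil\le R,\qquad s=\Big\lceil2+\frac{2\log m}{\log r}\Big\rceil.$$
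Then $m^{1/s}\le\sqrt r$. Since $r\ge\log R\ge\log\log f$, we also have $s=O(1+\beta(f,r))$.

Let $\tau_j=\ell_j(G)/R$. Apply Lemma 5 with $a_j(e)=\min\{\ell_j(e),\,10s\tau_j/m\}$, and let $H$ be any outcome.

**Claim 3.** *For every $j$, we have $\ell_j(H)=O(sL_j)$.*

*Proof of Claim.* Write $d=\ell_j$, $\tau=\tau_j$ and $\lambda_0=\tau/m$. We may assume $\tau>0$, since otherwise $d$ vanishes.

The graph $G$ has at least $R/3$ disjoint spanning trees, so one of them has length at most $3\tau$. Hence the diameter is at most $3\tau$, and some path through all vertices has length at most $6\tau$. Along this path choose at most $6m+1$ points so that every vertex is within $\lambda_0$ of one of them.

Apply the embedding theorem to these points, and extend each coordinate to a 1-Lipschitz function on $V$. We obtain $h=O(\sqrt r\log^2R)$ functions with
$$\max_i|\phi_i(u)-\phi_i(v)|\ge\frac{d(u,v)}{2s}-3\lambda_0\qquad(u,v\in V).\tag{6}$$

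Fix $\lambda\ge\lambda_0$, and let $S_{i,l}=\{\phi_i\le\alpha+l\lambda\}$ for $l\in\mathbb Z$. By averaging, some shift $\alpha\in[0,\lambda)$ satisfies $\sum_{i,l}|\delta_G(S_{i,l})|\le h\,d(G)/\lambda$. Whenever $S_{i,l}$ and $S_{i,l+1}$ are both nonempty and proper, take the vector
$$y_{i,l}=\sqrt2\,D^{1/2}(\mathbf 1_{S_{i,l}}+\mathbf 1_{S_{i,l+1}})\oplus0.$$
For this family, $\mathcal E\le16h\,d(G)/\lambda\le16hmR\le q$.

The number $|\langle v_e,y_{i,l}\rangle|$ counts how many of the two nested cuts contain $e$. An edge in both cuts is longer than $\lambda$, so $\psi(e)>1$ implies $d(e)>\lambda$. Conversely, if $d(e)>10s\lambda$, then by (6) some $\phi_i$ changes by more than $2\lambda$ along $e$, so $\psi(e)=2$. Lemma 5(i) now gives
$$|H\cap\{d>10s\lambda\}|\le2p\,|F\cap\{d>\lambda\}|+O(\varepsilon h\log R)\,\frac{d(G)}\lambda.$$

The left side vanishes for $\lambda\ge\tau$. Integrating over $[\lambda_0,\tau]$ and using (5), we obtain
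$$d(H)-a_j(H)\le10s\big(2p+O(\varepsilon h\log R\log m)\big)\,d(G)=O(sp)\,d(G).$$
By Lemma 5(ii), $a_j(H)\le3p\,d(G)+O(s\tau)$. Finally, $\tau\le p\,d(G)=O(L_j)$. ∎

**Claim 4.** *Every cut with at most $R^2$ edges of $F$ contains at least $r$ edges of $H$.*

*Proof of Claim.* Let $\omega_1\ge\omega_2\ge\cdots$ be the weights of the edges in the cut $\delta_F(S)$, and let $W$ be their sum. The vector $y=\mathcal L^{1/2}\mathbf 1_S$ has $\|y\|^2=W$. Moreover, $\langle u_e,y\rangle^2$ equals $\omega_e$ on the cut and 0 elsewhere.

By Cauchy–Schwarz, each $\omega_i$ is at most $2W/b$. So the indices $i\le b/4$ carry at most half of $W$. Comparing the remaining terms with the harmonic series, we find an index $i>b/4$ with $i\omega_i\ge W/(2+4\ln R)$.

Apply Lemma 5(i) to the single vector $0\oplus\sqrt{8/\omega_i}\;y$. Here $\mathcal E=8W/\omega_i=O(i\log R)\le q$. The resulting set $Y$ lies in the cut and contains its $i$ heaviest edges. By (5),
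$$|H\cap Y|\ge i\big(p/2-O(\varepsilon\log^2R)\big)\ge ip/4\ge pb/16=r.\qquad∎$$

**The remaining cuts.** By Lemma 5(iii), we can fix an outcome $H_1$ with $w(H_1)\le2p\,w(G)$. Call a cut *deficient* if it has fewer than $r$ edges of $H_1$. By Claim 4, every deficient cut has more than $R^2$ edges of $F$.

To count deficient cuts, delete fewer than $r$ edges from $H_1$, and contract in $F$ each component of what remains. At most $n^{2r}$ contractions arise in this way. Every deficient cut survives in one of them, and all cuts of each contraction are deficient. Cut counting therefore shows that at most $n^{2r+4i}$ deficient cuts have between $iR^2$ and $(i+1)R^2$ edges of $F$.

Draw a second sample $H_2$ from Lemma 5. We have $pR^2/16\ge rR\ge8r\ln n$. By (iii), the probability that some deficient cut receives fewer than $r$ edges of $H_2$ is at most
$$\sum_{i\ge1}n^{2r+4i-8ri}\le\sum_{i\ge1}n^{-2i}\le\frac13.$$
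Also $w(H_2)\le4p\,w(G)$ with probability at least $1/2$.

So for some outcome, $H_1\cup H_2$ is $r$-edge-connected and costs at most $6p\,w(G)=O(w(x))$. By Claim 3, its violation is $O(s)=O(1+\beta(f,r))$. ∎

*Proof of Corollary 1.* For part 1, test whether (LP) is feasible. It is feasible in the first case of Definition 1. By Theorem 2 with $f=N$, it is infeasible in the second. For part 2, $\beta(N,r)$ tends to infinity, so Theorem 1(c) applies. ∎

*Proof of Corollary 2.* On distinct points, $d_M$ lies between 1 and $g$. The uniform metric is a nonnegative combination of cut metrics, so the lengths (2) have $\ell_1$-distortion at most $g$. Proposition 2 with $g=K$ and (LC1) gives the hardness.

For the algorithm we use the strong thin tree theorem [17]. Given an $R$-edge-connected multigraph with multiplicities in binary, it finds in polynomial time a spanning tree that contains an $O(1/R)$ fraction of every cut. Apply it to an integer multiple of a solution $x$ of (LP), and take $r$ copies of the tree. The resulting network $H$ has $|\delta_H(S)|=O(x(\delta(S)))$ for all $S$. If $\sigma\le\ell_j\le K\sigma$ as in the definition, then $\ell_j(H)\le K\sigma(H)=O(K)\,\sigma(x)=O(K)L_j$. ∎

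## 4 Conclusions

The triangle inequality does not remove the dependence of the violation on the frequency, but higher connectivity weakens that dependence. For uniform requirements with parallel copies and $r\ge(\log\log nf)^C$, the worst integrality gap is $\Theta(1+\log\log f/\log r)$. With $N$ budgets and at most $N$ vertices, and $r$ in the same range, no polynomial-time test improves on the LP by more than a constant factor unless P = NP.

Theorem 2 has four restrictions. It needs uniform requirements, it needs $r\ge(\log\log nf)^C$, it may use parallel edges, and it does not construct the network in polynomial time. The lower bound holds for small $r$ and for single copies as well. We leave open whether $1+\beta(f,r)$ is also the right order in those cases.
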